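# Exact rates for penalized functional discriminant analysis with Gaussian kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized optimal scoring classifies curves by regressing transformed labels on them, using either a Sobolev penalty or a Gaussian kernel. For the Sobolev penalty, Sun (2022) proved the prediction rate $n^{-1/(1+\theta)}$ when the curves are bounded, the discriminant function has two square-integrable derivatives, and the effective dimension has exponent $\theta$. We determine the worst-case rate of the Gaussian kernel estimator under the same assumptions, for two equally likely classes and $0<\theta\le1$. With the best bandwidth and penalty, it is $(n\log^{2\theta}n)^{-1/(1+2\theta)}$ for $\theta<1/8$ and $n^{-4/5}$ for $\theta>1/8$, with a third rate at $\theta=1/8$. Hence Sun's bound extends to the Gaussian kernel if and only if $\theta\ge1/4$. For $\theta<1/5$, we also find the exact exponent for sums of any fixed number of Gaussian kernels, and show that order $\log n$ kernels are necessary and sufficient to recover the Sobolev rate. The lower bounds hold simultaneously over all tuning parameters, so they apply to every data-driven tuning rule.

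## 1 Introduction

### 1.1 Background: two penalized classifiers

Optimal scoring turns linear discriminant analysis into a least squares problem (Hastie, Buja & Tibshirani, 1995). With functional predictors, this problem needs a penalty, and Sun (2022) considers two. The first penalizes the second derivative of the discriminant function. The second is the norm of the reproducing kernel Hilbert space (RKHS) of a Gaussian kernel, called the exponential kernel in that work.

Sun's convergence theorem covers the first estimator, while the multivariate classifier and the diffusion MRI analysis use the second. The two perform almost identically in Sun's simulations. We ask how far the theorem can be extended to the Gaussian kernel.

### 1.2 Gaussian kernels and misspecification

Rates in terms of the effective dimension are known when the target belongs to the RKHS used for fitting (Cai & Yuan, 2012; Tong & Ng, 2018; Lila, Zhang & Rane, 2021). Liu & Shi (2022) allow misspecification, under regularity conditions relative to a fixed fitting kernel. These results do not cover a Sobolev target fitted with a Gaussian kernel of varying bandwidth.

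Nonparametric regression suggests that little should be lost. A fixed Gaussian prior can converge very slowly (van der Vaart & van Zanten, 2011), but tuning the bandwidth restores the classical rates, up to logarithms or an arbitrarily small power of $n$ (van der Vaart & van Zanten, 2007; Eberts & Steinwart, 2013; Hamm & Steinwart, 2021). Under further conditions, tuning the penalty alone is enough (Lin & Reimherr, 2025).

Under Sun's assumptions the loss is a power of $n$, and we compute it. To our knowledge, the rate under these assumptions was not known for one Gaussian kernel or for several.

The rest of this section fixes the notation. Section 2 treats one kernel, and Section 3 treats sums of kernels and the area under the ROC curve (AUC). The two preliminary lemmas are derived in Appendix A, the upper bounds in Appendix B, and the lower bounds in Appendix C.

### 1.3 Setup and notation

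Let $T=[-1/2,1/2]$. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $X\in\mathcal L^2(T)$ has mean zero and $Y=\pm1$ with equal probabilities. As in Sun (2022), the function $C(s,t)=E[X(s)X(t)\mid Y]$ is the same in both classes. Its integral operator is $L_C$.

If the classes $Y=1$ and $Y=-1$ have sizes $n_1$ and $n_0$, their optimal scores are $\tilde y_i=\sqrt{n_0/n_1}$ and $\tilde y_i=-\sqrt{n_1/n_0}$. Outside the negligible event that a class is empty,

$$\frac1n\sum_i\tilde y_i^2=1,\qquad \max_i|\tilde y_i-Y_i|=O_p(n^{-1/2}).$$

We describe stationary kernels by their spectra. Let $\mathcal Fx(\omega)=\int_Tx(t)e^{-i\omega t}dt$. For a positive, even, bounded and integrable function $w$, define the operator $K_w$ by

$$\langle x,K_wx\rangle=Q_w(x)=\frac1{2\pi}\int w(\omega)\,|\mathcal Fx(\omega)|^2\,d\omega .$$

Let $\|\cdot\|_w$ be the corresponding RKHS norm. The estimator is

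$$\boxed{\hat\beta_w=\arg\min_\beta\ \frac1n\sum_{i=1}^n\big(\tilde y_i-\langle X_i,\beta\rangle\big)^2+\|\beta\|_w^2}\tag{1}$$

The penalty parameter is absorbed into $w$. The kernel $e^{-(s-t)^2/(2\sigma^2)}$ with penalty $\lambda$ corresponds to $w(\omega)=ae^{-\sigma^2\omega^2/2}$, where $a=\sqrt{2\pi}\,\sigma/\lambda$. Sums of $L$ Gaussian kernels correspond to

$$\mathcal G_L=\Big\{\sum_{l=1}^La_le^{-\sigma_l^2\omega^2/2}:\ a_l,\sigma_l>0\Big\}.$$

These families are nested, and $\mathcal G_1$ consists of all tunings of the estimator in Section 2.4 of Sun (2022).

The Sobolev estimator uses the penalty $\lambda\|\beta\|_{\mathcal W^2}^2=\lambda(\|\beta''\|^2+\|\beta\|^2)$. Let $K_0$ be the integral operator of the reproducing kernel of $\mathcal W^2(T)$. By the Sobolev extension theorem,

$$\langle x,K_0x\rangle\asymp Q_{w_0}(x),\qquad w_0(\omega)=(1+\omega^4)^{-1}.\tag{2}$$

Throughout, $\lesssim$ and $\asymp$ hide constants that do not depend on $n$.

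### 1.4 Assumptions and rates

Fix $M,B,c_0>0$ and $0<\theta\le1$. Let $\mathcal P(\theta)$ be the set of distributions as above that satisfy Sun's three assumptions.

**Assumption 1.** $\|X\|\le M$ almost surely.

**Assumption 2.** $L_C\beta_0=E[YX]$ for some $\beta_0$ with $\|\beta_0\|_{\mathcal W^2}\le B$.

**Assumption 3.** The operator $S_0=K_0^{1/2}L_CK_0^{1/2}$ has effective dimension $D(\lambda)=\operatorname{Tr}\{S_0(S_0+\lambda I)^{-1}\}\le c_0\lambda^{-\theta}$ for all $\lambda>0$.

The out-of-sample risk is $R(\beta)=E^*\langle X^*,\beta-\beta_0\rangle^2$, where $X^*$ is a new curve. It does not depend on which solution $\beta_0$ is used.

We say that a family $\mathcal G$ **attains** the rate $\rho_n$ if some nonrandom $w_n\in\mathcal G$ gives $R(\hat\beta_{w_n})=O_p(\rho_n)$ uniformly over $\mathcal P(\theta)$. We say that it **cannot beat** $\rho_n$ if there are $c>0$ and $P_n\in\mathcal P(\theta)$ such that

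$$P_n\Big(\inf_{w\in\mathcal G}\ \inf_{s\in\mathbb R}R(s\hat\beta_w)\ge c\rho_n\Big)\to1.$$

The infimum is inside the probability, so the tuning may use both the data and the true distribution. We allow the factor $s$ because only the direction of $\hat\beta_w$ matters for classification.

### 1.5 Frequency content of a curve

Write $\|x\|_\Omega^2=(2\pi)^{-1}\int_{|\omega|\le\Omega}|\mathcal Fx|^2$. Let $V_k$ be the space of step functions on $k$ equal cells of $T$. Let $\Pi_m$ be the orthogonal projection onto polynomials of degree less than $m$.

**Lemma 1.1** If $x\in V_k$, then $\|x\|_{\pi k}\ge(2/\pi)\|x\|$, and

$$\|x\|_\Omega\ge\Big(\frac{\Omega}{35k}\Big)^k\|x\|,\qquad 0<\Omega\le\pi k.$$

This is a simple inequality of Remez–Turán type (see Nazarov, 1993). We give a proof in Appendix A.1.

**Lemma 1.2** If $\Pi_mx=0$, then $|\mathcal Fx(\omega)|\le(2|\omega|/m)^m\|x\|$ and $\|x\|_\Omega\le(2\Omega/m)^m\|x\|$. Moreover, every $x\in\mathcal L^2(T)$ satisfies

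$$\|x\|_{m/4}^2\le2\|\Pi_mx\|^2+2\cdot4^{-m}\|x\|^2,\qquad \langle x,K_0x\rangle\lesssim\|\Pi_mx\|^2+m^{-4}\|x\|^2 .$$

The proof is in Appendix A.2.

Under Assumption 1, the last inequality gives $D(\lambda)\lesssim m+m^{-4}/\lambda$ for every $m$. So Assumption 3 always holds with $\theta=1/5$ and a suitable constant. The benchmark set by the Sobolev estimator is therefore $n^{-1/(1+\theta)}$ for $\theta\le1/5$, and $n^{-5/6}$ for larger $\theta$.

## 2 One Gaussian kernel

### 2.1 Rationale

We begin with an informal calculation. The estimator (1) retains a component of $X$ with frequency $k$ and variance $v$ roughly when $v\,w(k)\gtrsim1$.

Suppose that we aim for risk $\rho$. A component with variance $\rho k^4$ can carry a coefficient $k^{-2}$ in $\beta_0$, so dropping it can cost $\rho$. Such components can occur at any frequency between $1$ and $N=\rho^{-1/4}$. The Sobolev spectrum $w_0/\rho$ is just large enough to retain them all.

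A Gaussian spectrum that retains the components at both ends must stay of order $1/\rho$ almost up to frequency $N$. It then also retains pure noise of variance $\rho$ near that frequency. This noise contributes eigenvalues of order only $\rho N^{-4}=\rho^2$ to $S_0$, so Assumption 3 allows about $\rho^{-2\theta}$ such components. Balancing $\rho$ against $\rho^{-2\theta}/n$ replaces $\theta$ by $2\theta$. Since only about $N$ components fit below frequency $N$, the loss stops at $n^{-4/5}$.

### 2.2 Theory

**Theorem 2.1** Let $0<\theta\le1$. Over $\mathcal P(\theta)$, the family $\mathcal G_1$ attains and cannot beat the rate

$$\boxed{\rho_n(\theta)=\begin{cases}(n\log^{2\theta}n)^{-1/(1+2\theta)},&\theta<1/8,\\[2pt] n^{-4/5}(\log\log n/\log n)^{2/5},&\theta=1/8,\\[2pt] n^{-4/5},&\theta>1/8.\end{cases}}$$

Thus the bound $n^{-1/(1+\theta)}$ holds for the Gaussian kernel exactly when $\theta\ge1/4$. For every $\theta$, the Gaussian rate is slower than the Sobolev benchmark by a power of $n$.

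The distributions in this lower bound change with $n$, whereas Sun's theorem is stated for one distribution. The next result shows that fixing the distribution does not help.

**Theorem 2.2** Let $0<\theta\le1$ and let $\delta_n\downarrow0$. There is a single $P\in\mathcal P(\theta)$ such that

$$\limsup_{n\to\infty}\ P\Big(\inf_{w\in\mathcal G_1}R(\hat\beta_w)\ge\delta_n\rho_n(\theta)\Big)=1.$$

Both lower bounds apply to Sun's multivariate classifier, by setting all predictors but one to zero. Theorem 2.1 is proved in Appendices B.2 and C.6, and Theorem 2.2 in Appendix C.7.

## 3 Extension: Sums of Gaussian kernels

### 3.1 A fixed number of kernels

A natural remedy is to add kernels with different bandwidths and tune all $2L$ parameters. The following theorem gives the gain from each additional kernel.

**Theorem 3.1** Let $0<\theta<1/5$, fix $L\ge2$, and set

$$\boxed{\gamma_L=\theta\,\min\Big\{\frac{L+1}{L},\ \frac{L}{L-1+4\theta},\ \frac{L-1}{L-2+5\theta}\Big\}}$$

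Over $\mathcal P(\theta)$, the family $\mathcal G_L$ attains $n^{-1/(1+\gamma_L)}$. For every $\gamma\in(\theta,\gamma_L)$, it cannot beat $n^{-1/(1+\gamma)}$.

Since $\gamma_L>\theta$, no fixed number of kernels reaches the Sobolev rate. For example, at $\theta=1/8$ the exponents for one, two and three kernels are $4/5$, $6/7$ and $20/23$, against $8/9$ for the Sobolev penalty.

The restriction $\theta<1/5$ is needed for this conclusion. The upper bound also holds at $\theta=1/5$, where two kernels already attain $n^{-5/6}$.

### 3.2 A growing number of kernels

**Theorem 3.2** Let $0<\theta<1/5$, and consider the class $\mathcal P(\theta)$.

1. If $L_n\ge c\log n$ for some $c>0$, then $\mathcal G_{L_n}$ attains $n^{-1/(1+\theta)}$.
2. If $L_n=o(\log n)$, then $\mathcal G_{L_n}$ cannot beat $A_nn^{-1/(1+\theta)}$ for some $A_n\to\infty$.

Part 1 uses the familiar approximation of a power function by Gaussians with geometrically spaced widths (e.g., Beylkin & Monzón, 2005). Part 2 shows that a smaller order of kernels is not enough, even if their weights and bandwidths are chosen with knowledge of the distribution.

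### 3.3 Classification performance

The loss also appears in the AUC, which is Sun's main criterion. Let $\mathrm{AUC}(\beta)$ be the AUC of the score $\langle X^*,\beta\rangle$, and let $\mathrm{AUC}^*$ be the largest AUC of any score. The fraction of the possible gain achieved by $\beta$ is

$$G(\beta)=\frac{\mathrm{AUC}(\beta)-1/2}{\mathrm{AUC}^*-1/2}.$$

**Theorem 3.3** Fix $0<\theta<1/5$, $L\ge1$ and $\delta>0$. There is a sequence of distributions with Gaussian classes, satisfying Assumptions 2 and 3 and $E\|X\|^2\le M^2$, for which $\mathrm{AUC}^*\to1/2$ and the following hold.

1. The Sobolev estimator with $\lambda=n^{-1/(1+\theta)}$ has $G\to1$ in probability.
2. With probability tending to one, $\sup_{w\in\mathcal G_L}G(\hat\beta_w)\le\delta$.

In these weak-signal problems, the Sobolev penalty recovers almost all of the possible gain, while every sum of $L$ Gaussian kernels recovers almost none. The results of this section are proved in Appendices B.2 and C.6.

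## 4 Conclusion & Discussion

Under the assumptions of Sun (2022), the Gaussian kernel and the Sobolev penalty have different worst-case rates. For small $\theta$, using one Gaussian kernel doubles the exponent of the effective dimension, and using $L$ kernels multiplies it by $1+1/L$ up to the corrections in Theorem 3.1. For $\theta<1/5$, removing the loss takes order $\log n$ kernels.

These results concern fully observed curves and balanced classes. The lower bounds apply to the estimators (1), and for fixed $L\ge2$ they identify the exponent but not the logarithmic factors. Our examples have singular covariances whose variance is spread very unevenly over frequencies. They are therefore consistent with the similar performance that Sun observed for regularly decaying variances.

## Appendix A Derivations

### A.1 Lemma 1.1

Let $c_0,\dots,c_{k-1}$ be the values of $x$, and put $p(z)=\sum_ic_iz^i$. Then $\sum_ic_i^2=k\|x\|^2$ and

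$$|\mathcal Fx(\omega)|=\frac1k\left|\frac{\sin(\omega/2k)}{\omega/2k}\right|\,|p(e^{-i\omega/k})|.$$

With $\alpha=\Omega/k\le\pi$, it follows that

$$\|x\|_\Omega^2\ge\frac4{\pi^2}\cdot\frac1{2\pi k}\int_{-\alpha}^{\alpha}|p(e^{i\phi})|^2d\phi .$$

For $\alpha=\pi$, Parseval's identity gives the first claim.

For the second claim, interpolate $p$ at $z_j=e^{i(\phi+j\alpha/k)}$, $0\le j<k$. We have $|z_j-z_l|\ge2|j-l|\alpha/(\pi k)$. On the unit circle, the absolute values of the Lagrange polynomials therefore sum to at most

$$\sum_{j=0}^{k-1}\frac{(\pi k/\alpha)^{k-1}}{j!\,(k-1-j)!}=\frac{(2\pi k/\alpha)^{k-1}}{(k-1)!}\le\Big(\frac{2\pi e}\alpha\Big)^{k-1}.$$

Hence $k\|x\|^2\le\max_{|z|=1}|p(z)|^2\le(2\pi e/\alpha)^{2k-2}\sum_j|p(z_j)|^2$. Integrating over $0\le\phi\le\alpha/k$ gives

$$\|x\|_\Omega^2\ge\frac{2\alpha}{\pi^3k}\Big(\frac\alpha{2\pi e}\Big)^{2k-2}\|x\|^2\ge\Big(\frac\alpha{4\pi e}\Big)^{2k}\|x\|^2 .$$

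Since $4\pi e<35$, the lemma follows. ∎

### A.2 Lemma 1.2

If $\Pi_mx=0$, we may subtract from $e^{-i\omega t}$ its Taylor polynomial of degree $m-1$. This gives

$$|\mathcal Fx(\omega)|\le\frac{(|\omega|/2)^m}{m!}\|x\|\le\Big(\frac{2|\omega|}m\Big)^m\|x\|.$$

Integrating proves the bound on $\|x\|_\Omega$ for $\Omega\le m/2$, and the bound is trivial for larger $\Omega$. Applying it to $x-\Pi_mx$ with $\Omega=m/4$ proves the third inequality. The fourth follows from (2) and $Q_{w_0}(x)\le\|x\|_{m/4}^2+(m/4)^{-4}\|x\|^2$. ∎

## Appendix B Upper bounds

For a positive trace-class operator $A$, write $\operatorname{df}(A)=\operatorname{Tr}\{A(A+I)^{-1}\}$. This functional is monotone and subadditive, and it is bounded by both the rank and the trace of $A$. Also $\operatorname{df}(HH^*)=\operatorname{df}(H^*H)$, so $D(\lambda)=\operatorname{df}(L_C^{1/2}K_0L_C^{1/2}/\lambda)$.

### B.1 Bias and variance

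**Lemma B.1** Let $\log n\le d\le n$ and $\rho=d/n$. Suppose that $w\lesssim1/\rho$ and that, for a constant $C_1\ge1$,

$$w\gtrsim w_0/\rho\ \text{ on }|\omega|\le\rho^{-1/4},\qquad w\lesssim d^{1/\theta}w_0+d\ \text{ on }|\omega|\ge C_1d.\tag{3}$$

Then $R(\hat\beta_w)=O_p(\rho)$ uniformly over $\mathcal P(\theta)$. The same holds if Assumption 1 is replaced by Gaussian classes with $E\|X\|^2\le M^2$.

**Proof:** The variance step follows the standard operator argument for ridge regression (Caponnetto & De Vito, 2007; Tong & Ng, 2018). Put $\varphi=K_w^{1/2}X$, let $S=E[\varphi\otimes\varphi]$, and let $S_n$ be its sample version. The population minimizer is $\beta_*=K_w^{1/2}f_*$, where $f_*=(S+I)^{-1}E[Y\varphi]$. Similarly, $\hat\beta_w=K_w^{1/2}\hat f$.

*Bias.* By Assumption 2, $\beta_*$ minimizes $R(\beta)+\|\beta\|_w^2$. Extend $\beta_0$ to $\mathcal W^2(\mathbb R)$ and remove its frequencies above $\rho^{-1/4}$. The resulting function $\beta_1$ has $\|\beta_1-\beta_0\|^2\lesssim\rho$. By the first condition in (3),

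$$\|\beta_1\|_w^2\le\frac1{2\pi}\int_{|\omega|\le\rho^{-1/4}}\frac{|\mathcal F\beta_0|^2}{w}\lesssim\rho,$$

where the transform is that of the extension. Hence $R(\beta_*)\lesssim\rho$.

*Degrees of freedom.* Take $m=\lceil4C_1d\rceil$, so that $4^{-m}\le\rho$. The upper bounds on $w$ and Lemma 1.2 give $K_w\lesssim\rho^{-1}\Pi_m+d^{1/\theta}K_0+dI$. Therefore

$$\operatorname{df}(S)\lesssim m+D(d^{-1/\theta})+dM^2\lesssim d.$$

*Variance.* Let $\Gamma=\|(S+I)^{-1/2}(S-S_n)\|_{op}$. Since $\|\varphi\|^2\lesssim1/\rho$, bounding by the Hilbert–Schmidt norm gives

$$E\Gamma^2\le n^{-1}E\big[\|(S+I)^{-1/2}\varphi\|^2\|\varphi\|^2\big]\lesssim1.\tag{4}$$

For any $f$, the numbers $s=\|(S+I)^{1/2}f\|$ and $t=\|(S_n+I)^{1/2}f\|$ satisfy $s^2\le t^2+\Gamma st$. Thus $s\le(1+\Gamma)t$.

Let $\xi=(Y-\langle X,\beta_*\rangle)\varphi$, so that $E\xi=f_*$. Then

$$(S_n+I)(\hat f-f_*)=\frac1n\sum_i(\xi_i-E\xi)+\frac1n\sum_i(\tilde y_i-Y_i)\varphi_i ,$$

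and consequently

$$\|S^{1/2}(\hat f-f_*)\|\le(1+\Gamma)^2\Big\|(S+I)^{-1/2}\frac1n\sum_i(\xi_i-E\xi)\Big\|+(1+\Gamma)\max_i|\tilde y_i-Y_i|.$$

Since $|Y-\langle X,\beta_0\rangle|\le1+MB$,

$$E\|(S+I)^{-1/2}\xi\|^2\lesssim\operatorname{df}(S)+R(\beta_*)/\rho\lesssim d.\tag{5}$$

So $\|S^{1/2}(\hat f-f_*)\|^2=O_p(d/n)$, which proves the first claim.

For Gaussian classes, every linear function $U$ of $(X,Y)$, scalar or Hilbert-valued, satisfies $E\|U\|^4\le3(E\|U\|^2)^2$. Also $E(Y-\langle X,\beta_*\rangle)^2\le1$. The final bounds in (4) and (5) then follow from the Cauchy–Schwarz inequality. ∎

The proof uses the quadratic form $Q_w$ only up to constants. By (2), it also covers the Sobolev estimator with $\lambda=\rho=n^{-1/(1+\theta)}$.

### B.2 Choice of kernels

For large $N$, let $g_N(\omega)=e^{-4y}$, where $y=\omega^2N^{-2}\log N$. The function $t^{-2}\log t$ decreases for $t\ge\sqrt e$, so $y\le\max(1/2,\log|\omega|)$ when $|\omega|\le N$. Hence

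$$g_N\gtrsim w_0\ \text{ on }|\omega|\le N,\qquad \omega^4g_N(\omega)\le\frac{N^4}{\log^2N}\,e^{-2y}\ \text{ for all }\omega.\tag{6}$$

**Theorem 2.1.** Take $\rho=\rho_n(\theta)$, $N=\rho^{-1/4}$ and $w=g_N/\rho$. Only the second condition in (3) needs checking.

- If $\theta<1/8$, then (6) gives $\omega^4w\lesssim(\rho\log n)^{-2}=d^{1/\theta}$.
- If $\theta=1/8$, then $(d/N)^2=\log\log n/\log n$. For large $C_1$ and $|\omega|\ge C_1d$, we have $e^{-2y}\le\log^{-2}n$. So $\omega^4w\lesssim N^8\log^{-4}n\le d^8$.
- If $\theta>1/8$, then $d=N$ and $w\le1$ for $|\omega|\ge d$.

**Theorem 3.1.** Write $\Delta=\gamma/\theta-1$ and

$$F(\gamma)=\max(\Delta,4\gamma)+(L-2)\Delta+\max(\Delta,\gamma).\tag{7}$$

This is the maximum of the three increasing functions $L\Delta$, $4\gamma+(L-1)\Delta$ and $5\gamma+(L-2)\Delta$. Setting each equal to one shows that $\gamma_L$ is the solution of $F(\gamma)=1$.

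Take $\gamma=\gamma_L$ and $\rho=n^{-1/(1+\gamma)}$, so that $d=\rho^{-\gamma}$. Let $s_1,\dots,s_L$ be the successive terms $\max(\Delta,4\gamma),\Delta,\dots,\Delta,\max(\Delta,\gamma)$. Define $N_0=1$ and $(N_j/N_{j-1})^4=\rho^{-s_j}$. Then $N_L=\rho^{-1/4}$. Let $w=\sum_{j=1}^Lw_j$, where

$$w_j(\omega)=\rho^{-1}N_{j-1}^{-4}\,e^{-\omega^2/N_j^2},\tag{8}$$

except that $w_1=g_{N_1}/\rho$ when $s_1>\Delta$.

We have $w\lesssim1/\rho$. The term $w_j$ gives the first condition in (3) on $N_{j-1}\le|\omega|\le N_j$, and $w_1$ also gives it on $|\omega|\le1$. For the second condition there are three cases.

- If $s_j=\Delta$, then $\omega^4w_j\lesssim\rho^{-1-\Delta}=d^{1/\theta}$.
- If $s_1=4\gamma>\Delta$, then $N_1=d$, and $w_1\le1$ on $|\omega|\ge C_1d$ for large $C_1$.
- If $s_L=\gamma>\Delta$, then $w_L\le\rho^{-\gamma}=d$.

This argument is also valid at $\theta=1/5$.

**Theorem 3.2, part 1.** Take $\rho=n^{-1/(1+\theta)}$, $L=\lceil c\log n\rceil$ and $N_j=\rho^{-j/(4L)}$ in (8). The common ratio $N_j/N_{j-1}$ is bounded and bounded away from one. Hence $\sum_jN_{j-1}^{-4}$ and $\sum_j(\omega/N_j)^4e^{-\omega^2/N_j^2}$ are bounded. It follows that $w\lesssim w_0/\rho=d^{1/\theta}w_0$, and Lemma B.1 applies. ∎

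## Appendix C Lower bounds

We place $J+1$ signals at increasing frequencies and a block of noise between each consecutive pair. A Gaussian kernel that retains two signals will be forced to fit a noise block. The signals are even functions and the noise is odd, so the two parts are exactly orthogonal under every stationary kernel.

### C.1 Setup

Fix a power of two $q\ge8$. Let $E$ be the union of a dyadic interval of length $4/q$ in $[0,1/2]$ and its mirror image. Until Appendix C.7, one can take $q=8$ and $E=T$.

A **design** consists of an integer $J\ge1$, a multiple $d$ of $J$, and powers of two $k_1,m_1,\dots,k_J,m_J$. All of these may depend on $n$. Put $m_0=1$, $\Omega_0=0$, $\rho=d/n$ and $v_j=\rho m_j^4$ for $0\le j\le J$. For $1\le j\le J$, put

$$\Omega_j=\frac{m_j}4,\qquad\kappa_j=\pi qk_j,\qquad t_j=\Big(\frac{\kappa_j}{\Omega_j}\Big)^2,\qquad\nu_j=v_{j-1}^{1-t_j}v_j^{t_j}.$$

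We require the following, uniformly in $j$:

- **(D1)** $n^c\le d\le k_1$ for some $c>0$, $\ 140qk_j\le m_j$, and $m_j\le k_{j+1}$ for $j<J$.
- **(D2)** $v_J\lesssim1$ and $d\nu_J\lesssim1$.
- **(D3)** $\nu_j\lesssim k_j^4d^{-1/\theta}$.

These conditions imply $d\lesssim n^{1/5}$, $m_J\lesssim n^{1/4}$, $J\lesssim\log n$ and $t_j<1/100$. They also imply $v_j\ge16v_{j-1}$, $\nu_{j+1}\ge2\nu_j$ and $\nu_j\ge1/n$. All statements below are for $n$ sufficiently large, with a threshold that does not depend on $w$.

**Signals.** Choose even unit vectors $x_0,\dots,x_J$ inductively. The function $x_j$ lies in $V_{qm_j}$, is supported on $E$, satisfies $\Pi_{m_j}x_j=0$, and is orthogonal to $x_i$ and $h_i$ for $i<j$. Here $h_i$ is obtained from $x_i$ by multiplying it, on each cell, by a rescaled copy of a fixed smooth, symmetric, compactly supported bump with cell average one. The choice is possible because we impose at most $3m_j$ constraints on a space of dimension $4m_j$.

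Since $h_j$ and $x_j$ have the same cell averages, $\langle x_i,h_j\rangle=1\{i=j\}$ for all $i,j$.

**Noise.** For $1\le j\le J$, block $j$ consists of $d/J$ odd functions in $V_{qk_j}$, supported on $E$ and annihilated by $\Pi_{k_j}$. The space of such functions has dimension at least $3k_j\ge d$. We can therefore choose all $d$ noise functions to be orthonormal.

**The distribution.** Let $\Psi:\mathbb R^{J+1+d}\to\mathcal L^2(T)$ have as columns the functions $\sqrt{v_j}\,x_j$ and the functions of each block $j$ multiplied by $\sqrt{\nu_j}$. For a vector $u$, write $u_e$ for its signal part, $u_o$ for its noise part, and $u_{[j]}$ for block $j$.

Let $b$ have equal positive signal coordinates, zero noise coordinates, and length $|b|=\varepsilon\sqrt\rho$, where $\varepsilon$ is a small constant. Set

$$X=\Psi W,\qquad W=Z+Yb,$$

where $Z$ is a vector of independent random signs, independent of $Y$. Call this distribution $P_n$.

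**Lemma C.1** After multiplying $X$ by a constant, and for all sufficiently small $\varepsilon$, we have $P_n\in\mathcal P(\theta)$. With $u=\Psi^*\beta$ and $u^*=b/(1+|b|^2)$,

$$R(\beta)\ge|u-u^*|^2.\tag{9}$$

**Proof:** Both classes have $L_C=\Psi(I+bb^T)\Psi^*$, and $E[YX]=\Psi b$. By (D2), $\|X\|^2\le4\sum_jv_j+d\nu_J\lesssim1$.

The function $\beta_0=\sum_ju_j^*v_j^{-1/2}h_j$ has $\Psi^*\beta_0=u^*$. This gives $L_C\beta_0=\Psi b$ and (9). For $i\le j$, integration by parts gives

$$|\langle h_i,h_j\rangle_{\mathcal W^2}|\le(\|h_i^{(4)}\|+\|h_i\|)\,\|h_j\|\lesssim m_i^4 .$$

Since the $m_j$ grow geometrically,

$$\|\beta_0\|_{\mathcal W^2}^2\lesssim\rho^{-1}\sum_{i\le j}u_i^*u_j^*(m_i/m_j)^2\lesssim\varepsilon^2 .$$

Next, $L_C\le2\Psi\Psi^*$. We use subadditivity of $\operatorname{df}$ over the columns $\psi$ of $\Psi$, and then $\min(1,x)\le x^\theta$, Lemma 1.2 and (D3):

$$D(\lambda)\le2\lambda^{-\theta}\sum_\psi\langle\psi,K_0\psi\rangle^\theta\lesssim\lambda^{-\theta}\big\{(J+1)\rho^\theta+1\big\}\lesssim\lambda^{-\theta}.$$

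Multiplying $X$ by a small constant achieves the prescribed $M$ and $c_0$. Decreasing $\varepsilon$ then achieves $B$. ∎

Multiplying $X$ by $s$ has the same effect on the predictions as replacing $w$ by $s^2w$. Since this preserves $\mathcal G_L$, we omit the constant from now on.

### C.2 Normal equations

The minimizer of (1) satisfies $\hat\beta_w=K_wg$, where $g=n^{-1}\sum_i(\tilde y_i-\langle X_i,\hat\beta_w\rangle)X_i$. Put $\hat b=n^{-1}\sum_i\tilde y_iW_i$ and $\hat\Sigma=n^{-1}\sum_iW_iW_i^T$. Then $u=\Psi^*\hat\beta_w$ satisfies

$$u=A_wr,\qquad A_w=\Psi^*K_w\Psi,\qquad r=\hat b-\hat\Sigma u.$$

**Lemma C.2** Let $z=u+r$. Uniformly in $w$ and $j$,

$$|z_e|=(1+o_p(1))\,|b|,\qquad|z_{[j]}|=(1+o_p(1))\sqrt{\rho/J}.$$

**Proof:** We have $\hat b=(1+o_p(1))b+n^{-1}\sum_i\tilde y_iZ_i$. Given the labels, the last vector has independent centered coordinates, with variance $1/n$ and fourth moment at most $3/n^2$. Its signal part is $O_p(\sqrt{(J+1)/n})=o_p(|b|)$. The squared length of each block has mean $\rho/J$ and relative variance $O(J/d)$. Since $J^2/d\to0$, Chebyshev's inequality and a union bound prove the claim with $\hat b$ in place of $z$.

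Next, $E\|\hat\Sigma-E\hat\Sigma\|_F^2\lesssim d^2/n$, so $\|\hat\Sigma-I\|_{op}=O_p(n^{-3/10})$. From $r^Tu\ge0$ we get $u^T\hat\Sigma u\le\hat b^Tu$, and so $\sup_w|u|=O_p(\sqrt\rho)$. Hence $z-\hat b=(I-\hat\Sigma)u=o_p(\sqrt{\rho/J})$ uniformly in $w$. ∎

In particular, with probability tending to one, every $w$ satisfies

$$|z_e|\le2|b|,\qquad\tfrac34\sqrt{\rho/J}\le|z_{[j]}|\le2\sqrt{\rho/J}\quad\text{for all }j.\tag{10}$$

The next four lemmas are deterministic.

### C.3 Bias

Fix $0<\tau<1$ and $w\in\mathcal G_L$. The low-frequency part of $Q_w(x_j)$ is

$$\ell_j(w)=\frac1{2\pi}\int_{|\omega|\le\Omega_j}w\,|\mathcal Fx_j|^2 .$$

Since $w$ decreases in $|\omega|$, we have $Q_w(x_j)\le w(\Omega_j)+\ell_j(w)$. We use the following terms.

- Signal $j$ is **covered** by $w$ if $w(\Omega_j)\ge2/v_j$ or $\ell_j(w)\ge n^{-2}$.
- Block $j$ is **exposed** by $w$ if $w(\kappa_j)\ge\tau/\nu_j$ or $\ell_j(w)\ge n^{-2}$.

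The condition on $\ell_j$ accounts for wide kernels with exponentially small penalties.

**Lemma C.3** The principal submatrix of $A_w$ indexed by the uncovered signals has operator norm at most $4$.

**Proof:** Let $i\le j$ be uncovered. Since $v_j\le n$, we have $v_iQ_w(x_i)\le3$. Splitting the frequency integral at $\Omega_j$ gives

$$|(A_w)_{ij}|\le\sqrt{v_iv_j}\Big\{w(\Omega_j)+\sqrt{Q_w(x_i)\ell_j(w)}\Big\}\le2\cdot4^{-(j-i)}+\sqrt{3/n}.$$

Each absolute row sum is at most $10/3+o(1)$. ∎

### C.4 Variance

Call block $j$ **active** for a vector $r$ if $|r_{[j]}|^2\ge\rho/(4J)$.

**Lemma C.4** Suppose that $|r_o|^2\le4\rho$. Let $g=g_0+\Psi r_o$, where $g_0\in V_{qk_1}$ vanishes on $E$. If $\mathcal S$ is a set of blocks that are both exposed and active, then

$$Q_w(g)\ge\frac{\tau\rho\,|\mathcal S|}{80J}.$$

The term $g_0$ is needed only in Appendix C.7.

**Proof:** Fix $j\in\mathcal S$, and write $k=qk_j$ and $m=m_j$. Split $g=g_-+g_+$, where $g_+$ contains the blocks after $j$. Then $g_-\in V_k$, and by orthogonality

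$$\|g_-\|^2\ge\frac{\nu_j\rho}{4J}\ge n^{-3}.$$

Also $\Pi_mg_+=0$ and $\|g_+\|\le1$. For $\Omega\le\pi k=\kappa_j$, the inequality $m\ge140k$ gives

$$(2\Omega/m)^m\le2^{-m}\big(\Omega/(35k)\big)^k.\tag{11}$$

Since $m\ge n^c$, Lemmas 1.1 and 1.2 imply $\|g_+\|_\Omega\le\frac12\|g_-\|_\Omega$. Therefore

$$\|g\|_\Omega\ge\frac12\Big(\frac\Omega{35k}\Big)^k\|g_-\|\quad(\Omega\le\kappa_j),\qquad\|g\|_{\kappa_j}\ge\frac1\pi\|g_-\|.\tag{12}$$

*Case 1: $\ell_j(w)\ge n^{-2}$ for some $j\in\mathcal S$.* By Lemma 1.2 and $m\le n$, there is $0<\Omega\le m/4$ with

$$w(\Omega)\ge n^{-3}\big(m/(2\Omega)\big)^{2m}\ge n^{-3}4^m .$$

We have $Q_w(g)\ge w(\Omega)\|g\|_\Omega^2$. If $\Omega\le\kappa_j$, apply (11) and the first part of (12). Otherwise apply the second part. In both cases $Q_w(g)\ge4^mn^{-6}/\pi^2\ge1$, which proves the claim.

*Case 2: $w(\kappa_j)\ge\tau/\nu_j$ for every $j\in\mathcal S$.* Since $\nu_{j+1}\ge2\nu_j$,

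$$\sum_{j\in\mathcal S}\frac\tau{\nu_j}1\{|\omega|\le\kappa_j\}\le2w(\omega).$$

Together with (12), this gives

$$Q_w(g)\ge\frac12\sum_{j\in\mathcal S}\frac\tau{\nu_j}\|g\|_{\kappa_j}^2\ge\frac{\tau\rho|\mathcal S|}{8\pi^2J}.\qquad∎$$

### C.5 Combining bias and variance

The next lemma is where the Gaussian shape enters. Each kernel can cover essentially one signal without exposing a block.

**Lemma C.5** For $w\in\mathcal G_L$, the number of covered signals exceeds the number of exposed blocks by at most $(1+2\tau)L$.

**Proof:** Write $w=\sum_lw_l$, with $w_l(0)=a_l$, and put $v_{-1}=0$. Suppose that signal $j$ is covered, and that either $j=0$ or block $j$ is not exposed. Then $w(\Omega_j)\ge2/v_j$.

Let $H=\{l:a_lv_{j-1}\ge\tau\}$. We claim that $\sum_{l\in H}w_l(\Omega_j)<1/v_j$. This is clear for $j=0$. For $j\ge1$, a Gaussian satisfies $w_l(\kappa_j)=a_l^{1-t_j}w_l(\Omega_j)^{t_j}$. If the claim failed, we would have

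$$w(\kappa_j)\ge\Big(\frac\tau{v_{j-1}}\Big)^{1-t_j}\Big(\sum_{l\in H}w_l(\Omega_j)\Big)^{t_j}\ge\frac\tau{\nu_j},$$

and block $j$ would be exposed.

It follows that $\sum_{l\notin H}a_lv_j\ge1$, and hence

$$\sum_{l=1}^L\min(1,a_lv_j)\,1\{a_lv_{j-1}<\tau\}\ge1 .$$

Now fix $l$ and sum its term over $0\le j\le J$. The last nonzero term is at most $1$. The earlier terms sum to at most $2\tau$, by the geometric growth of $v_j$. So there are at most $(1+2\tau)L$ indices $j$ of the kind considered. ∎

**Lemma C.6** Let $0<\eta<1$ and $\varepsilon\le10^{-7}\eta^4$. If $w\in\mathcal G_L$, $u=A_wr$, and $z=u+r$ satisfies (10), then

$$\boxed{(u^Tb)^2\le\Big(\frac L{J+1}+\eta\Big)|u|^2|b|^2}$$

**Proof:** The operator $K_w$ commutes with reflection. So $A_w$ is block diagonal with respect to the signal and noise coordinates, and

$$r_e^Tu_e=Q_w(\Psi r_e)\ge0,\qquad r_o^Tu_o=Q_w(\Psi r_o)\ge0.$$

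By (10), it follows that $|u_e|,|r_e|\le2|b|$ and $|r_o|\le2\sqrt\rho$.

Suppose that the conclusion fails. Then $u\ne0$, $L<J+1$, and $|u|^2\le|u_e|^2/\eta\le4\varepsilon^2\rho/\eta$. An inactive block has $|u_{[j]}|^2\ge\rho/(16J)$. So at most $64\varepsilon^2J/\eta\le\eta J/8$ blocks are inactive.

Take $\tau=\eta/8$ and $\zeta=\eta^2|u|/(512|b|)$. We apply the preceding lemmas to $w/\zeta\in\mathcal G_L$. If $U$ is its set of uncovered signals, then Lemma C.3 and the Cauchy–Schwarz inequality give

$$|u_U|^2\le4\zeta\,r_e^TA_wr_e\le8\zeta|b||u|=(\eta/8)^2|u|^2 .$$

Let $p$ be the fraction of signals that are covered. The signal coordinates of $b$ are equal, so $|u^Tb|\le(\sqrt p+\eta/8)|u||b|$. Hence $p\ge L/(J+1)+\eta/2$.

By Lemma C.5, at least $\eta(J+1)/4$ blocks are exposed. At least $\eta J/8$ of these are active. Lemma C.4 now yields

$$\frac{\zeta\eta^2\rho}{5120}\le Q_w(\Psi r_o)=r_o^Tu_o\le2\sqrt\rho\,|u|.$$

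Substituting $\zeta$ gives $\varepsilon\ge\eta^4/(1024\cdot5120)>10^{-7}\eta^4$, a contradiction. ∎

Suppose that $L/(J+1)$ is bounded away from one, and take $\eta$ small. By Lemmas C.2 and C.6, with probability tending to one, $u^*$ is at distance $\gtrsim\sqrt\rho$ from the span of $u$ for every $w\in\mathcal G_L$. By (9), **$\mathcal G_L$ cannot beat $\rho$**. It remains to exhibit designs.

### C.6 Choice of designs

**Theorem 2.1.** Take $J=1$ and drop the subscript. In each case below $m\asymp\rho^{-1/4}$ and $\nu=\rho m^{4t}$. Thus (D2) follows from (D1).

For $\theta<1/8$, take $d=\lceil n\rho_n(\theta)\rceil$, $m\asymp\rho^{-1/4}$ and $k\asymp m/\sqrt{\log n}$. Then $d\asymp(\rho\log n)^{-2\theta}=o(k)$, which gives (D1). Also $\nu\asymp\rho$ and $\nu k^{-4}\asymp(\rho\log n)^2\asymp d^{-1/\theta}$, which gives (D3).

For $\theta\ge1/8$, take $k=d\asymp(n/\Lambda^4)^{1/5}$ and $m=\Lambda d$, where $\Lambda\ge140q$ is a power of two. Then $\rho\asymp(n\Lambda)^{-4/5}$ and $t=(4\pi q/\Lambda)^2$. Condition (D3) becomes

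$$m^{4t}\lesssim\Lambda^4d^{8-1/\theta}.$$

If $\theta>1/8$, a large constant $\Lambda$ suffices. If $\theta=1/8$, take $\Lambda\asymp\sqrt{\log n/\log\log n}$, with a constant large enough that $m^{4t}\le\log n$. In both cases $\rho\asymp\rho_n(\theta)$. ∎

**Theorem 3.1.** Let $\theta<\gamma<\gamma_L$, so that $\Delta>0$ and $F(\gamma)<1$ in (7). Take $J=L$ and $\rho\asymp n^{-1/(1+\gamma)}$, so that $d\asymp\rho^{-\gamma}$. Put $\alpha_0=0$ and $\alpha_j=\max(\Delta,4\gamma)+(j-1)\Delta$ for $j\ge1$. Choose

$$k_j^4\asymp\rho^{-\alpha_j}(\log n)^{2j-2},\qquad m_j^4\asymp\rho^{-\alpha_j}(\log n)^{2j},$$

with $k_1\ge d$. This is possible because $\alpha_1\ge4\gamma$, and (D1) holds.

Since $t_j\asymp1/\log n$, we have $\nu_j\asymp v_{j-1}$. Both $\alpha_L$ and $\gamma+\alpha_{L-1}$ are at most $F(\gamma)<1$, which gives (D2). Finally, (D3) holds because

$$\nu_jk_j^{-4}\asymp\rho^{1+\alpha_j-\alpha_{j-1}}\le\rho^{1+\Delta}\asymp d^{-1/\theta}.\qquad∎$$

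**Theorem 3.2, part 2.** Take $J=2L_n$. Choose a power of two $\Lambda\to\infty$ with $\Lambda^J=n^{o(1)}$. Let $\rho\asymp(\Lambda^\theta/n)^{1/(1+\theta)}$, so that $d^{-1/\theta}\asymp\rho/\Lambda$. Choose $d\le k_1\le2d$, $m_j=\Lambda k_j$ and $k_{j+1}=\Lambda m_j$. Then (D1) holds and $t_j\asymp\Lambda^{-2}$.

Condition (D2) holds because $dv_J=\rho^{1-5\theta}n^{o(1)}\to0$. For $j\ge2$ we have $\nu_j\asymp v_{j-1}$, so $\nu_jk_j^{-4}\asymp\rho\Lambda^{-4}$. For $j=1$ we have $\nu_1k_1^{-4}=\rho d^{-4}n^{o(1)}$. Thus (D3) holds. Since $\rho\,n^{1/(1+\theta)}\to\infty$, the claim follows. ∎

**Theorem 3.3.** Choose a fixed $J\ge2$ and $\eta\in(0,1)$ with $L/(J+1)+\eta\le\delta^2/4$. Use the design for Theorem 3.1 with $J$ in place of $L$, and let $Z$ be standard normal. Lemma C.1 holds with $E\|X\|^2\le M^2$ in place of Assumption 1, and Lemma C.2 is unchanged.

Let $\Phi$ be the standard normal distribution function. For $u=\Psi^*\beta\ne0$,

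$$\mathrm{AUC}(\beta)=\Phi\big(\sqrt2\,u^Tb/|u|\big),\qquad\mathrm{AUC}^*=\Phi(\sqrt2\,|b|).$$

If $u=0$, the AUC is $1/2$. Since $|b|\to0$, we have $G(\beta)=u^Tb/(|u||b|)+o(1)$ uniformly over $u\neq0$. Lemma C.6 gives part 2.

For the Sobolev estimator, Appendix B.1 and (9) give $|u-u^*|^2=O_p(n^{-1/(1+\theta)})=o_p(|b|^2)$. This gives part 1. ∎

### C.7 A single distribution

We prove Theorem 2.2 by mixing hard examples with rapidly decreasing weights, a classical device for slow-rate results (Devroye, Györfi & Lugosi, 1996, Chapter 7). We must first check that the other components of the mixture cannot help the estimator.

**Lemma C.7** Fix $p\in(0,1]$. Let $P'$ be a fixed distribution with equally likely labels, whose curves are bounded, lie in a fixed dyadic space $V_k$, and are supported at a fixed positive distance from $E$. Let $P_n$ come from the design for Theorem 2.1, with $\varepsilon$ as in Lemma C.6 for $\eta=1/4$. Draw $N=\lceil n/p\rceil$ observations from $(1-p)P'+pP_n$. With probability tending to one,

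$$|\Psi^*\hat\beta_w-u^*|\ge|b|/4\qquad\text{for all }w\in\mathcal G_1.$$

**Proof:** The number $n'$ of observations from $P_n$ is $n(1+o_p(1))$. Define $\hat b$ and $\hat\Sigma$ as averages over these observations. Put $u=\Psi^*\hat\beta_w$ and $r=\hat b-\hat\Sigma u$. The normal equation becomes

$$\hat\beta_w=K_{w'}g,\qquad w'=(n'/N)w,\qquad g=g_0+\Psi r,$$

where $g_0$ is a combination of the curves drawn from $P'$. The objective in (1) equals one at $\beta=0$. Both of its terms are therefore at most one at $\hat\beta_w$, which gives $\|g_0\|\lesssim1$ and $Q_{w'}(g)\lesssim1$.

Suppose that $|u-u^*|<|b|/4$. Then $|u|\lesssim\sqrt\rho$. The estimates of $\hat b$ and $\hat\Sigma$ in Lemma C.2 remain valid, since $n'/n\to1$ and $\max_i|\tilde y_i-Y_i|\to0$ in probability. So the conclusion of that lemma holds for $z=u+r$, uniformly over such $w$. In particular, $\sqrt\rho/2\le|r_o|\le2\sqrt\rho$.

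The coordinate of $u$ for signal $1$ satisfies $|b|^2/9\le u_1^2\le v_1Q_{w'}(x_1)Q_{w'}(g)$. Hence $Q_{w'}(x_1)\gtrsim\rho$, and so $Q_{w'}(x_1)\ge2/n$ for large $n$.

The noise block cannot be exposed by $w'/n$. Otherwise Lemma C.4, applied to the odd part of $g$, would give $Q_{w'}(g)\ge\tau n\rho/80\to\infty$. Therefore $\ell_1(w')<1/n$ and $w'(\kappa_1)\le n^2$. The first of these inequalities implies $w'(\Omega_1)\ge1/n$.

Write $w'(\omega)=ae^{-\sigma^2\omega^2/2}$. Since $\kappa_1\le\Omega_1/10$, the bounds on $w'(\kappa_1)$ and $w'(\Omega_1)$ give

$$\sigma^2\le\frac{7\log n}{\Omega_1^2},\qquad a\le n^3.$$

So $\sigma$ is polynomially small. The kernel of $K_{w'}$ is then uniformly $o(1/n)$ between $E$ and the support of $g_0$. It follows that $u'=A_{w'}r$ equals $u+o(1/n)$.

The pair $(u',r)$ satisfies (10), and the squared cosine between $u'$ and $b$ is at least $15/16-o(1)$. Lemma C.6 bounds it by $3/4$, a contradiction. ∎

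**Proof of Theorem 2.2:** At stage $s\ge1$, let $E_s$ be the union of $[4^{-s},2\cdot4^{-s}]$ and its mirror image. We construct a distribution $P^{(s)}$ on $E_s$ from the design for Theorem 2.1. By Lemma C.1, we can make it satisfy Assumptions 1–3 with constants $M$, $2^{-s}B$ and $2^{-s}c_0$, using some $\varepsilon=\varepsilon_s$.

Start with $p_1=1$. At stage $s$, apply Lemma C.7 with $p=p_s$ and

$$(1-p_s)P'=\sum_{i<s}(p_i-p_{i+1})P^{(i)}.$$

Choose $n$ so large that $N_s=\lceil n/p_s\rceil$ exceeds the previous sample sizes, the event in the lemma has probability at least $1-1/s$, and

$$p_s\varepsilon_s^2\rho/32\ge\delta_{N_s}\rho_{N_s}(\theta).$$

The last requirement can be met because $\rho\asymp\rho_{N_s}(\theta)$ for fixed $s$. Set $P^{(s)}=P_n$ and $p_{s+1}=p_s/(2sN_s)$.

Let $P=\sum_s(p_s-p_{s+1})P^{(s)}$. The sets $E_s$ are disjoint, so the sum of the discriminant functions of the stages solves the normal equation for $P$. By the triangle inequality and subadditivity of $\operatorname{df}$, we have $P\in\mathcal P(\theta)$.

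A sample of size $N_s$ from $P$ is within total variation distance $N_sp_{s+1}\le1/s$ of the sample considered at stage $s$. Thus, with probability at least $1-2/s$, every $w\in\mathcal G_1$ satisfies

$$R(\hat\beta_w)\ge\frac{p_s}2\cdot\frac{|b|^2}{16}\ge\delta_{N_s}\rho_{N_s}(\theta).\qquad∎$$
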